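# MULTIPLIER-STATIONARY POINTS OF THE DESIGN CENTERING, TOLERANCING AND TUNING PROBLEM: A DETERMINISTIC ALGORITHM AND MATCHING DIMENSION-FREE ORACLE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the design centering, tolerancing and tuning problem $P_g:\min\{f(x)\mid \max_{\omega\in\Omega}\min_{\tau\in T}\max_{j\in J}\zeta^j(x,\omega,\tau)\le0\}$, with continuously differentiable data and compact $\Omega$, $T$. We give a deterministic algorithm which starts at a feasible design and calls inexact global routines for worst-case analysis and for tuning. If the feasible level set is compact, its accumulation points satisfy a multiplier condition. For one specification this condition implies that of Polak and Sangiovanni-Vincentelli, and for convex $\Omega$, $T$ it can be much stronger. It holds exactly where a continuous optimality function $\theta$ vanishes.

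If the gradients are bounded and Lipschitz and the cost is bounded below on the feasible set, a feasible design with $\theta\le\varepsilon^2$ is found with $O(\varepsilon^{-4})$ worst-case analyses and $O(\varepsilon^{-6})$ tunings, independently of all dimensions. Both exponents are optimal among algorithms, randomized or not, whose number of calls, precision and query norms are bounded independently of the dimensions. No algorithm of this class can guarantee approximate stationarity in Goldstein's sense.

## 1. Introduction

The parameters of a manufactured circuit deviate from their nominal values, and part of the deviation can be corrected by trimming. A design is acceptable if, for every manufacturing outcome, some tuning meets all the specifications. Bandler, Liu and Tromp [2] posed the search for the cheapest acceptable design as the design centering, tolerancing and tuning (DCTT) problem.

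Polak and Sangiovanni-Vincentelli [1] expressed acceptability as a max-min-max inequality $\psi(x)\le0$. For one specification, they proved that an outer approximations algorithm has accumulation points satisfying an F. John condition. In that condition the generalized gradient $\partial\psi$ is replaced by a larger set $\Gamma$. Polak [3] then gave an implementable algorithm, based on a sequence of ordinary nonlinear programs, and strengthened the condition. Later work includes smoothing methods [4], global discretization methods [5] and a subgradient method for tame value functions [6]. To our knowledge, none of these has a dimension-free bound for the DCTT problem.

Rates are known for general Lipschitz functions. Randomized methods find Goldstein $(\delta,\varepsilon)$-stationary points with $\tilde O(\delta^{-1}\varepsilon^{-3})$ calls [7,8], also under constraints [9]. They need gradients of $\psi$ itself, which a worst-case outcome and its tuning do not supply. The bound of [10], which uses function values only, grows with the dimension, and deterministic methods with a local oracle need exponentially many calls [11,12]. Without tuning, and with Lipschitz gradients, $\psi$ is weakly convex and $O(\varepsilon^{-4})$ calls suffice [13]. Tuning destroys weak convexity.

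In Section 2 we state the problem and the computational model.

In Section 3 we describe a multiplier condition which, for convex $\Omega$ and $T$, requires stationarity in the outcome as well as in the tuning. We also construct its optimality function $\theta$. Conditions of this kind are classical. Our contribution is to reach one at an optimal rate.

In Section 4 we present the algorithm. Theorem 4.1 strengthens the conclusion of the convergence theorem of [1], given a feasible starting point and a compact feasible level set. Theorem 4.2 assumes bounded Lipschitz gradients and a cost bounded below on the feasible set. It gives $\theta\le\varepsilon^2$ after $O(\varepsilon^{-4})$ worst-case analyses and $O(\varepsilon^{-6})$ tunings. A variant needs $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ calls in fixed dimension.

In Section 5 we show that the exponents 4 and 6 cannot be lowered by any algorithm whose resources are bounded independently of the dimensions. We also show that such algorithms cannot guarantee Goldstein stationarity.

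## 2. Formulation of the DCTT Problem

Let $x\in\mathbb R^n$ be the design. Let $\Omega\subset\mathbb R^m$ and $T\subset\mathbb R^q$ be nonempty compact sets of outcomes and tunings, and let $J=\{1,\dots,p\}$. Define

$$\bar\zeta=\max_{j\in J}\zeta^j,\qquad \chi(x,\omega)=\min_{\tau\in T}\bar\zeta(x,\omega,\tau),\qquad \psi(x)=\max_{\omega\in\Omega}\chi(x,\omega).$$

The sets of optimal $\tau$ and $\omega$ are denoted by $T(x,\omega)$ and $\Omega(x)$. The problem is

$$P_g:\ \min\{f(x)\mid\psi(x)\le0\}.\tag{2.1}$$

Constraints on $x$ alone, such as $x\ge0$, can be included among the $\zeta^j$. All norms are Euclidean unless marked otherwise. The following assumption holds throughout.

**Assumption 2.1.** The functions $f$ and $\zeta^j$ are continuously differentiable, and a point $x_0$ with $\psi(x_0)\le0$ is given.

The data are accessed through three routines, where $\eta>0$ is a tolerance.

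- WORST$(x,\eta)$ returns an $\omega\in\Omega$ with $\chi(x,\omega)\ge\psi(x)-\eta$.
- TUNE$(x,\omega,\eta)$ returns a $\tau\in T$ with $\bar\zeta(x,\omega,\tau)\le\chi(x,\omega)+\eta$.
- EVAL$(x,\omega,\tau)$ returns the values and gradients of $f$ and of the $\zeta^j$.

**Remark 2.1.** The first two routines solve approximately the global problems which also occur in [1]. We count calls to them, not their internal cost, which may be exponential in the dimensions. Explicitly given convex subproblems require no calls and are taken to be solved exactly. When $\Omega$ and $T$ are boxes, the subproblems of our main algorithm are quadratic programs.

## 3. Optimality Conditions

For a compact set $Z$ and $z\in Z$, let $Z_z=Z-z$ if $Z$ is convex, and $Z_z=\{0\}$ otherwise. Put

$$N_Z(z)=\{v\mid\langle v,s\rangle\le0\ \ \forall s\in Z_z\},\qquad \kappa_Z^\beta(z,v)=\max_{s\in Z_z}\{\langle v,s\rangle-\beta\|s\|^2\},$$

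and $\kappa_Z=\kappa_Z^1$. For convex $Z$, the set $N_Z(z)$ is the normal cone. The function $\kappa_Z$ is continuous and nonnegative, and it vanishes exactly when $v\in N_Z(z)$. Replacing $s$ by $s/\beta$ shows that

$$\kappa_Z\le\beta\,\kappa_Z^\beta\qquad(\beta\ge1).\tag{3.1}$$

For $\lambda$ in the unit simplex $\Sigma\subset\mathbb R^p$, write $\zeta^\lambda=\sum_j\lambda^j\zeta^j$. With all functions evaluated at $(x,\omega,\tau)$, define

$$D(x,\omega)=\operatorname{co}\{(\nabla_x\zeta^\lambda,\nabla_\omega\zeta^\lambda)\mid\tau\in T(x,\omega),\ \lambda\in\Sigma,\ \zeta^\lambda=\bar\zeta,\ -\nabla_\tau\zeta^\lambda\in N_T(\tau)\},$$

$$\Lambda(x)=\operatorname{co}\{g\mid\omega\in\Omega(x),\ (g,k)\in D(x,\omega),\ k\in N_\Omega(\omega)\}.$$

**Definition 3.1.** A feasible point $x$ is *multiplier-stationary* if either $\nabla f(x)=0$, or $\psi(x)=0$ and $0\in\operatorname{co}(\{\nabla f(x)\}\cup\Lambda(x))$.

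A similar condition is standard in generalized semi-infinite programming [16]. The condition reached in [1], for $p=1$, has in place of $\Lambda(x)$ the set

$$\Gamma(x)=\operatorname{co}\{\nabla_x\zeta(x,\omega,\tau)\mid\omega\in\Omega(x),\ \tau\in T(x,\omega)\}.$$

**Proposition 3.1.**

(a) $\partial\psi(x)\subset\Lambda(x)$. Hence every local solution of $P_g$ is multiplier-stationary.

(b) If $p=1$, then $\Lambda(x)\subset\Gamma(x)$.

(c) If $T$ and all the functions $\zeta^j(\cdot,\omega,\cdot)$ are convex, then $\Lambda(x)=\partial\psi(x)$.

*Proof.* We use the following rule for marginal functions [15, Theorem 10.13 and Corollary 10.9]. If $u$ is locally Lipschitz and $v(y)=\min_{z\in Z}u(y,z)$, then

$$\partial v(y)\subset\operatorname{co}\{g\mid z\text{ is a minimizer},\ (g,k)\in\partial u(y,z),\ -k\in N_Z(z)\}.$$

Applied to $\bar\zeta$, it gives $\partial\chi\subset D$. Applied next to $-\chi$, it gives $\partial\psi\subset\Lambda$. Clarke's F. John condition [1, Proposition 3.6] completes (a). Part (b) follows from the definitions.

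For (c), take $\omega\in\Omega(x)$ and $(\tau,\lambda)$ as in the definition of $D(x,\omega)$. For all $y$ and all $\tau'\in T$, convexity gives

$$\bar\zeta(y,\omega,\tau')\ge\zeta^\lambda(y,\omega,\tau')\ge\psi(x)+\langle\nabla_x\zeta^\lambda(x,\omega,\tau),y-x\rangle .$$

The right side is therefore a lower bound for $\psi(y)$, and $\nabla_x\zeta^\lambda\in\partial\psi(x)$. ∎

The next example extends one due to Rockafellar [1, Example 3.1].

**Example 3.1.** Let $\Omega=T=[-1,1]^n$ and $\zeta=u(\omega)+\langle\tau,x-\omega\rangle$, where all partial derivatives of $u$ are less than 1 in absolute value. Then $\chi=u(\omega)-\|x-\omega\|_1$. For $x$ in the interior of the cube,

$$\Omega(x)=\{x\},\qquad\psi(x)=u(x),\qquad\Gamma(x)=[-1,1]^n,\qquad\Lambda(x)=\{\nabla u(x)\}.$$

Every such point with $u(x)=0$ satisfies the condition of [1], whatever $f$ is. Adding stationarity in $\tau$ does not help, since $\nabla_x\zeta$ and $\nabla_\tau\zeta$ both vanish at $(x,x,0)$. Multiplier-stationarity, in contrast, is the usual F. John condition for $\min\{f\mid u\le0\}$. ∎

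To measure the violation of the condition, we introduce the defect

$$d(x,\omega,\tau,\lambda)=(\psi-\chi)+(\bar\zeta-\chi)+(\bar\zeta-\zeta^\lambda)+\kappa_T(\tau,-\nabla_\tau\zeta^\lambda),\tag{3.2}$$

a sum of four nonnegative continuous terms. For feasible $x$ and $\bar\omega\in\Omega$, let

$$A(x,\bar\omega)=\operatorname{co}\{(d+\|\omega-\bar\omega\|^2,\ \nabla_x\zeta^\lambda,\ \nabla_\omega\zeta^\lambda)\mid\omega\in\Omega,\ \tau\in T,\ \lambda\in\Sigma\}.$$

Let $G(x)$ be the convex hull of $(0,\nabla f(x))$ and of all the vectors

$$(c+\kappa_\Omega(\bar\omega,k)-\psi(x),\ g),\qquad\bar\omega\in\Omega,\quad(c,g,k)\in A(x,\bar\omega).\tag{3.3}$$

The optimality function is

$$\theta(x)=\min\{c+\tfrac14\|g\|^2\mid(c,g)\in G(x)\}.\tag{3.4}$$

When $\Omega$ and $T$ are single points, this is the Pironneau–Polak optimality function of nonlinear programming, up to sign and scaling (see [17]).

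**Proposition 3.2.** On the feasible set, $\theta$ is continuous and nonnegative. It vanishes exactly at the multiplier-stationary points.

*Proof.* By Carathéodory's theorem, used twice, $\theta(x)$ is the minimum of a jointly continuous function over a compact set independent of $x$. It is therefore continuous.

All first coordinates above are sums of nonnegative terms. So $\theta\ge0$, and $\theta(x)=0$ if and only if $(0,0)$ is a convex combination of generators of $G(x)$ with first coordinate zero. The first coordinate of (3.3) is zero if and only if $\psi(x)=0$, $k\in N_\Omega(\bar\omega)$ and $c=0$. Finally, $(0,g,k)\in A(x,\bar\omega)$ if and only if $\bar\omega\in\Omega(x)$ and $(g,k)\in D(x,\bar\omega)$. ∎

## 4. The Algorithms

Suppose that a trial design $x+h$ is unacceptable because of an outcome $\bar\omega$. Then every tuning fails at $(x+h,\bar\omega)$. In particular, we may take the tuning which is optimal for the *current* design $x$ and a *nearby* outcome, and adjust it as we please. Its failure yields an inequality for the gradients at $x$, with no line search. We choose the adjustment so as to obtain stationarity in $\tau$, the nearby outcomes to obtain stationarity in $\omega$, and the trial steps to obtain stationarity in $x$.

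The last two choices are made by the same known device. Rule (a) below is the conditional gradient method in dual form [18]. Rule (b) is the center of gravity method with an accuracy certificate [19]. Appendix 0 states both rules and proves the lemma.

**Lemma 4.1.** Let $Z\subset\mathbb R^\nu$ be closed and convex with $0\in Z$, and let $\beta,\eta>0$. In round $t$ a rule proposes $h_t\in Z$ and then receives an arbitrary reply $v_t$ with $\|v_t\|\le L$. There are deterministic *averaging rules* which keep $\|h_t\|\le L/(2\beta)$ and stop with weights $w_t\ge0$, $\sum_t w_t=1$, such that $\bar v=\sum_tw_tv_t$ satisfies

$$\sum_tw_t\big[\langle v_t,h_t\rangle+\beta\|h_t\|^2\big]\le\min_{h\in Z}\big[\langle\bar v,h\rangle+\beta\|h\|^2\big]+\eta.\tag{4.1}$$

Rule (a) does not use $L$ and takes at most $\lceil4L^2/(\beta\eta)\rceil$ rounds. Rule (b) uses $L$ and, if $\beta\eta<L^2$, takes at most $\lceil3\nu\ln(L^2/(\beta\eta))\rceil$ rounds.

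**Algorithm 1: Construction of a Cut.**

*Data:* a feasible $x$; $h\in\mathbb R^n$; $\bar\omega\in\Omega$. *Parameters:* $\beta\ge2$, $\eta>0$.

*Step 0.* Start an averaging rule on $Z=\Omega_{\bar\omega}$.

*Step 1.* Given its proposal $s_t$, set $\omega_t=\bar\omega+s_t$, $\tau_t=\mathrm{TUNE}(x,\omega_t,\eta)$ and $z_t=(x,\omega_t,\tau_t)$.

*Step 2.* Compute a saddle point $(r_t,\lambda_t)$ of

$$\min_{r\in T_{\tau_t}}\max_{\lambda\in\Sigma}\ \zeta^\lambda(z_t)+\langle\nabla\zeta^\lambda(z_t),(h,-s_t,r)\rangle+\beta\|r\|^2.\tag{4.2}$$

Write $\nabla\zeta^{\lambda_t}(z_t)=(g_t,k_t,l_t)$ and $\kappa_t=\kappa_T^\beta(\tau_t,-l_t)$.

*Step 3.* Reply $-k_t$. If the rule has not stopped, go to Step 1.

*Step 4.* With $\bar k=\sum_t w_tk_t$, return $g=\sum_t w_tg_t$ and

$$c=\sum_tw_t\Big[-\zeta^{\lambda_t}(z_t)+\kappa_t+\frac\beta2\|s_t\|^2\Big]+\kappa_\Omega^\beta(\bar\omega,\bar k).\qquad∎$$

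Let $L$ bound the gradient norms of $f$ and the $\zeta^j$ on $\{x\}\times\Omega\times T$. We call $(\beta,\eta)$ *adequate at $x$* if each of these functions $\phi$ satisfies

$$\phi(z+e)\le\phi(z)+\langle\nabla\phi(z),e\rangle+\frac\beta2\|e\|^2+\eta\tag{4.3}$$

for all $z=(x,\omega,\tau)\in\{x\}\times\Omega\times T$ and all $e\in\mathbb R^n\times\Omega_\omega\times T_\tau$ with $\|e\|\le L/\beta$.

**Lemma 4.2.** The output of Algorithm 1 has the following properties.

(a) There is a $c^*\le\beta(c+2\eta)$ with $(c^*,g)\in G(x)$.

(b) If $(\beta,\eta)$ is adequate at $x$ and $\|h\|\le L/(2\beta)$, then

$$\chi(x+h,\bar\omega)\le-c+\langle g,h\rangle+\beta\|h\|^2+2\eta.$$

*Proof.* (a) Let $b_t$ be the sum of $-\psi(x)$ and the first three terms of (3.2) at $(z_t,\lambda_t)$. Then

$$0\le b_t=-\zeta^{\lambda_t}(z_t)+2[\bar\zeta(z_t)-\chi(x,\omega_t)]\le-\zeta^{\lambda_t}(z_t)+2\eta .$$

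By (3.3), $(c^*,g)\in G(x)$ for

$$c^*=\sum_tw_t\big[b_t+\kappa_T(\tau_t,-l_t)+\|s_t\|^2\big]+\kappa_\Omega(\bar\omega,\bar k).$$

The bound follows term by term from (3.1) and $\beta\ge2$.

(b) The point $r_t$ minimizes $\langle l_t,r\rangle+\beta\|r\|^2$ on $T_{\tau_t}$, with value $-\kappa_t$. It is the projection of $-l_t/(2\beta)$ on a convex set containing 0, so $\|r_t\|\le L/(2\beta)$. Thus (4.3) applies at $z_t$ to $e=(h,-s_t,r_t)$. Since $\lambda_t$ maximizes (4.2) at $r_t$,

$$\begin{aligned}\chi(x+h,\bar\omega)&\le\bar\zeta(x+h,\bar\omega,\tau_t+r_t)\\&\le\zeta^{\lambda_t}(z_t)-\kappa_t-\frac\beta2\|s_t\|^2+\langle g_t,h\rangle+\beta\|h\|^2+\big[\langle-k_t,s_t\rangle+\beta\|s_t\|^2\big]+\eta .\end{aligned}$$

Average these inequalities with the weights $w_t$. By (4.1), the average of the brackets is at most $-\kappa_\Omega^\beta(\bar\omega,\bar k)+\eta$. ∎

**Algorithm 2: Search for a Feasible Descent Step.**

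*Data:* a feasible $x$. *Parameters:* $\beta\ge2$, $\eta>0$.

*Step 0.* Start an averaging rule on $Z=\mathbb R^n$.

*Step 1.* Given its proposal $h_t$, set $y=x+h_t$. If $f(y)>f(x)-\eta$, set $(c_t,g_t)=(0,\nabla f(x))$ and go to Step 4.

*Step 2.* Set $\bar\omega=\mathrm{WORST}(y,\eta)$ and $\bar\tau=\mathrm{TUNE}(y,\bar\omega,\eta)$. If $\bar\zeta(y,\bar\omega,\bar\tau)\le-\eta$, return "descent" and $y$.

*Step 3.* Obtain $(c_t,g_t)$ from Algorithm 1 with data $x,h_t,\bar\omega$.

*Step 4.* Return "increase" unless

$$c_t\le\langle g_t,h_t\rangle+\beta\|h_t\|^2+4\eta.\tag{4.4}$$

*Step 5.* Reply $g_t$. If the rule stops, return "stationary". Otherwise go to Step 1. ∎

**Lemma 4.3.**

(a) If Algorithm 2 returns "descent", then $\psi(y)\le0$ and $f(y)\le f(x)-\eta$.

(b) If it returns "stationary", then $\theta(x)\le7\beta\eta$.

(c) If $(\beta,\eta)$ is adequate at $x$, it does not return "increase".

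*Proof.* (a) We have $\psi(y)\le\chi(y,\bar\omega)+\eta\le\bar\zeta(y,\bar\omega,\bar\tau)+\eta\le0$. The decrease of $f$ was checked in Step 1.

(b) Put $\bar c=\sum_t w_tc_t$ and $\bar g=\sum_t w_tg_t$. By (4.4) and (4.1),

$$\bar c\le-\|\bar g\|^2/(4\beta)+5\eta .$$

The conclusion of Lemma 4.2(a) holds for every cut, including $(0,\nabla f(x))$. As $G(x)$ is convex,

$$\theta(x)\le\beta(\bar c+2\eta)+\tfrac14\|\bar g\|^2\le7\beta\eta .$$

(c) For a cut from Step 1, (4.4) follows from $f(y)-f(x)>-\eta$ and (4.3). For a cut from Step 3, $\chi(y,\bar\omega)\ge\bar\zeta(y,\bar\omega,\bar\tau)-\eta>-2\eta$, and (4.4) follows from Lemma 4.2(b). ∎

**Algorithm 3: Master Algorithm.**

*Data:* a feasible $x_0$.

*Step 0.* Set $x=x_0$, $\beta=2$, $i=0$.

*Step 1.* Run Algorithm 2 at $x$ with $\eta=4^{-i}/(7\beta)$.

*Step 2.* On "descent", set $x=y$. On "increase", double $\beta$. On "stationary", output $\hat x_i=x$ and increase $i$ by one. Go to Step 1. ∎

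With rule (a), the algorithm uses no Lipschitz constants and stores only running averages. It accumulates no set of outcomes, so it needs no constraint dropping scheme. The next two theorems are proved in Appendix 1.

**Theorem 4.1.** Suppose that $X_0=\{x\mid f(x)\le f(x_0),\ \psi(x)\le0\}$ is compact. Then Algorithm 3, with rule (a), produces each $\hat x_i$ after finitely many calls, and

$$\psi(\hat x_i)\le0,\qquad\theta(\hat x_i)\le4^{-i}.$$

The sequence $\{\hat x_i\}$ has accumulation points, and all of them are multiplier-stationary.

**Theorem 4.2.** Suppose that on $\mathbb R^n\times\Omega\times T$ the gradients of $f$ and the $\zeta^j$ have norm at most $L$ and are $K$-Lipschitz, with $L,K\ge1$. Suppose also that $f\ge f(x_0)-\Delta$ on the feasible set. For $0<\varepsilon\le1$, put

$$S=56K\Delta\varepsilon^{-2}+\log_2(4K/\varepsilon).$$

Then Algorithm 3 outputs a feasible point with $\theta\le\varepsilon^2$ after at most $SQ_1$ calls to WORST, $SQ_1(Q_2+1)$ calls to TUNE and $O(SQ_1Q_2)$ calls to EVAL. Here

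- with rule (a), $Q_1=Q_2=\lceil112L^2\varepsilon^{-2}\rceil$;
- with rule (b), $Q_1=\lceil3n\ln(28L^2\varepsilon^{-2})\rceil$ and $Q_2=\lceil3m\ln(28L^2\varepsilon^{-2})\rceil$.

For fixed $L,K,\Delta$, rule (a) thus needs $O(\varepsilon^{-4})$ worst-case analyses and $O(\varepsilon^{-6})$ tunings, whatever $n,m,q,p$ are.

## 5. Lower Bounds

Consider algorithms, possibly randomized, which know $f,\Omega,T,x_0$ and learn about $\zeta$ only through the three routines. Call such an algorithm *$B$-bounded* if it makes at most $B$ calls, uses tolerances $\eta\ge1/B$, and queries and returns only designs of norm at most $B$.

Algorithm 3 with rule (a), stopped as in Theorem 4.2, is $B$-bounded for a $B$ depending only on $\varepsilon,L,K,\Delta,\|x_0\|$. In the following theorems $B$ is arbitrary, and the dimensions are chosen after $B$. The proofs are in Appendix 2.

**Theorem 5.1.** There are absolute constants $c_0,C_0>0$ with the following property. For every $0<\varepsilon\le c_0$ and $B\ge1$ there is a random problem, with routines valid for all $\eta\ge1/B$, such that:

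(i) $p=1$, $\Omega$ is a product of two balls, $T$ is a ball, and the hypotheses of Theorem 4.2 hold with $L,K,\Delta,\|x_0\|\le C_0$;

(ii) with probability at least $9/10$, any given $B$-bounded algorithm either fails to return a feasible point with $\theta\le\varepsilon^2$, or makes both at least $c_0\varepsilon^{-4}$ calls to WORST and at least $c_0\varepsilon^{-6}$ calls to TUNE.

Since $\Lambda$ can be larger than $\partial\psi$, one may ask for a dimension-free bound in terms of the smeared generalized gradient, as in [9]. With these routines there is none.

**Theorem 5.2.** For every $B\ge1$ there is a random problem satisfying (i), with routines valid for all $\eta\ge1/B$, on which the output $x$ of any given $B$-bounded algorithm satisfies

$$\operatorname{dist}\Big(0,\ \operatorname{co}\bigcup_{\|y-x\|\le1/4}\big(\{\nabla f(y)\}\cup\partial\psi(y)\big)\Big)>\frac14$$

with probability at least $9/10$.

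## 6. Conclusion

Under the hypotheses of Theorem 4.2, a design with tuning can be brought to approximate multiplier-stationarity with the same order of worst-case analyses as is known to suffice without tuning. The number of tunings is larger by a factor $\varepsilon^{-2}$, and in the dimension-free model of Section 5 this factor is unavoidable.

The lower bound determines only the exponents of $\varepsilon$. It uses balls of high dimension, and it leaves open the best dependence on $L,K,\Delta$ and the best bounds in fixed dimension. We do not claim Clarke stationarity at points where $\Lambda\ne\partial\psi$.

## Appendix 0: Proof of Lemma 4.1

Put $\ell_t(h)=\langle v_t,h\rangle+\beta\|h\|^2$ and $\mu(v)=\min_{h\in Z}[\langle v,h\rangle+\beta\|h\|^2]$. The minimizer $h(v)$ is the projection of $-v/(2\beta)$ on $Z$. Hence $\|h(v)\|\le\|v\|/(2\beta)$, and $\nabla\mu=h(\cdot)$ is Lipschitz with constant $1/(2\beta)$.

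*Rule (a).* Start from $\bar v_0=0$ and $\bar\ell_0=0$, and let $\alpha_t=2/(t+1)$. Propose $h_t=h(\bar v_{t-1})$, and update

$$\bar v_t=(1-\alpha_t)\bar v_{t-1}+\alpha_tv_t,\qquad\bar\ell_t=(1-\alpha_t)\bar\ell_{t-1}+\alpha_t\ell_t(h_t).$$

Stop at the first $t\ge1$ with $E_t=\bar\ell_t-\mu(\bar v_t)\le\eta$. Since $\alpha_1=1$, this inequality is (4.1).

The Lipschitz continuity of $\nabla\mu$ gives

$$\begin{aligned}\mu(\bar v_t)&\ge\mu(\bar v_{t-1})+\alpha_t\langle h_t,v_t-\bar v_{t-1}\rangle-\alpha_t^2L^2/\beta\\&=(1-\alpha_t)\mu(\bar v_{t-1})+\alpha_t\ell_t(h_t)-\alpha_t^2L^2/\beta .\end{aligned}$$

So $E_t\le(1-\alpha_t)E_{t-1}+\alpha_t^2L^2/\beta$. By induction, $E_t\le4L^2/(\beta(t+1))$.

*Rule (b).* Let $Z'=\{h\in Z\mid\|h\|\le L/(2\beta)\}$, with volume measured in its affine hull. The minimum in (4.1) is attained in $Z'$, and each $\ell_t$ varies by at most $L^2/\beta$ on $Z'$.

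Propose the centroid $h_t$ of the remaining part of $Z'$, and discard all $h$ with $\langle\nabla\ell_t(h_t),h-h_t\rangle\ge0$. These points satisfy $\ell_t(h)\ge\ell_t(h_t)$. Stop early if nothing remains. By Grünbaum's theorem [20], each round retains at most a fraction $1-1/e$ of the volume.

Let $\alpha=\beta\eta/L^2$. After the stated number of rounds, the remaining fraction is less than $\alpha^\nu$. For each $h\in Z'$, the set $(1-\alpha)h+\alpha Z'$ therefore contains a point $h'$ discarded in some round $t$. By convexity,

$$\ell_t(h_t)\le\ell_t(h')\le\ell_t(h)+\eta .$$

Thus $\max_{h\in Z'}\min_t[\ell_t(h_t)-\ell_t(h)]\le\eta$. The minimax theorem supplies weights satisfying (4.1). ∎

## Appendix 1: Proofs of Theorems 4.1 and 4.2

By Lemma 4.3, all iterates lie in $X_0$, and every output satisfies $\theta(\hat x_i)\le4^{-i}$.

*Proof of Theorem 4.1.* Let $L$ bound the gradient norms on $X_0\times\Omega\times T$. Let $\varpi$ be a nondecreasing modulus of continuity of the gradients on the closed $L$-neighborhood of this set. Each run of Algorithm 2 is finite by Lemma 4.1.

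Fix $i$. For $\|e\|\le L/\beta$, the linearization error in (4.3) is at most $\varpi(L/\beta)L/\beta$. This is at most $\eta$ as soon as $7L\varpi(L/\beta)\le4^{-i}$, which holds for all large $\beta$. By Lemma 4.3(c), $\beta$ is doubled only finitely often while $i$ is fixed. Hence $\eta$ stays bounded away from zero. Since $f$ is bounded on $X_0$, there are also only finitely many descents. So $\hat x_i$ is produced.

The remaining assertions follow from the compactness of $X_0$ and Proposition 3.2. ∎

*Proof of Theorem 4.2.* Every pair $(\beta,\eta)$ with $\beta\ge K$ is adequate. So $\beta\le2K$ throughout, and there are at most $\log_2K$ doublings.

Let $i^*$ be the least index with $2^{-i^*}\le\varepsilon$. Until $\hat x_{i^*}$ is produced,

$$\beta\eta\ge\varepsilon^2/28,\qquad\eta\ge\varepsilon^2/(56K).$$

There are therefore at most $56K\Delta\varepsilon^{-2}$ descents. There are $i^*+1\le\log_2(4/\varepsilon)$ outputs, so Algorithm 2 is run at most $S$ times.

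By Lemma 4.1, each run has at most $Q_1$ rounds. Each round calls WORST at most once, TUNE at most $Q_2+1$ times, and EVAL $O(Q_2)$ times. ∎

## Appendix 2: Proofs of Theorems 5.1 and 5.2

We use two established devices: extrema of hidden coordinates [21] and random rotations [22]. A lower bound of order $\delta^{-1}\varepsilon^{-3}$ for zero-respecting algorithms on Lipschitz functions, comparable to our count of worst-case analyses, appears in [14]. In our construction each of $N^2$ design directions is hidden behind $N$ competing tunings.

### The problem

Fix smooth functions on $\mathbb R$ as follows.

- $\sigma$ is nondecreasing, equal to 0 on $(-\infty,3/4]$ and to 1 on $[1,\infty)$.
- $\rho_1$ is nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.
- $\rho_2$ is nonincreasing, equal to 1 on $(-\infty,1/2]$ and to 0 on $[5,\infty)$, with $\rho_2'<0$ on $[1,4]$.
- $\varphi$ is odd, $0\le\varphi'\le1$, $\varphi(t)=t$ on $[0,1/2]$ and $\varphi=1$ on $[2,\infty)$.

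Let $N\ge10^4$ be an integer and $\delta=N^{-1/2}$. Write $x=(\alpha,x')\in\mathbb R\times\mathbb R^{\bar n}$ and $\omega=(\omega',\omega'')$. Each of $\omega',\omega'',\tau$ ranges over the unit ball of $\mathbb R^{\bar n}$.

For $1\le i\le N^2$, take four independent, uniformly distributed orthonormal families $\{u_i\}$, $\{v_{il}\}_{l\le N}$, $\{e_i\}$ and $\{w_{il}\}_{l\le N+1}$ in $\mathbb R^{\bar n}$. Put

$$a_i=\langle u_i,x'\rangle,\quad b_{il}=\langle v_{il},\omega'\rangle,\quad\sigma_i=\sigma(\langle e_i,\omega''\rangle),\quad\sigma_{il}=\sigma(\langle w_{il},\tau\rangle).$$

Since $2(3/4)^2>1$, at most one $\sigma_i$ and at most one $\sigma_{il}$ are nonzero. Define

$$R_i=N^{-2}\sum_{j\ge i}\rho_1(Na_j),\qquad U=\Big(1+\sum_j\big[(-a_j-\tfrac1{2N})^+\big]^2\Big)^{1/2}+N^{-2}\sum_j\rho_2(Na_j),$$

$$P_{il}=4+R_i+b_{il}\quad(l\le N),\qquad P_{i,N+1}=4+R_i-2\varphi(a_i)-b_{iN}.$$

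The data are $f(x)=\alpha$, $x_0=(8,0)$ and

$$\zeta=-\alpha+U+\sum_i\sigma_i\Big[9-\sum_l\sigma_{il}(9-P_{il})\Big].$$

We have $1\le P_{il}\le8$. A sum of at most $N^2$ terms $N^{-2}\rho(Na_j)$, with $\rho=\rho_1$ or $\rho_2$, has gradient and Hessian bounded by absolute constants. The first term of $U$ has a 1-Lipschitz gradient of norm at most 1. Hence $L$ and $K$ can be taken to be absolute constants. Moreover,

$$\partial\zeta/\partial a_j\le\partial U/\partial a_j\le0,\qquad\|\nabla_{\omega'}\zeta\|\le1.\tag{A.1}$$

Minimizing over $\tau$ and then maximizing over $\omega$ gives

$$\chi=-\alpha+U+\sum_i\sigma_i\min_lP_{il},\qquad\psi=-\alpha+U+V,$$

where

$$V=\max_iV_i,\qquad V_i=4+R_i+\min\{-\varphi(a_i),\delta\}.$$

Indeed, $\min_lP_{il}\le V_i$ follows from $\min_lb_{il}\le\delta$ and from averaging $P_{iN}$ and $P_{i,N+1}$. Equality holds at

$$\omega'=-\varphi(a_i)v_{iN}\ \text{ if }a_i\ge0,\qquad\omega'=\min\{-\varphi(a_i),\delta\}\sum_lv_{il}\ \text{ if }a_i<0.\tag{A.2}$$

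Thus $\psi(x_0)=-1$. Since $U\ge1$ and $V\ge3$, we may take $\Delta=4$.

Call an index $i$ *idle* if $|a_i|<1/N$.

**Lemma A.2.1.** There is an absolute constant $\gamma>0$ such that $\theta(x)\ge2\gamma^2/N$ at every feasible $x$ which has an idle index.

*Proof.* For any $h=(h_0,h')$, the inequality $\frac14\|g\|^2\ge-\langle g,h\rangle-\|h\|^2$ gives

$$\theta(x)\ge\min_{(c,g)\in G(x)}[c-\langle g,h\rangle]-\|h\|^2.\tag{A.3}$$

It suffices to take this minimum over the generators of $G(x)$. Let $c_1\in(0,1/100]$ be an absolute constant, chosen in Case 2, and let $\gamma=\min\{c_1/8,1/500\}$.

*Case 1: $\|\nabla U\|\ge c_1\delta$.* Take $h'=-\gamma\delta\nabla U/\|\nabla U\|$ and $h_0=-\gamma c_1\delta^2/2$. By (A.1), every generator has $c-\langle g,h\rangle\ge\gamma c_1\delta^2/2$. Since $\|h\|^2\le2\gamma^2\delta^2$, the bound follows from (A.3).

*Case 2: $\|\nabla U\|<c_1\delta$.* Both terms of $U$ have nonpositive partial derivatives, so each has gradient norm below $c_1\delta$. For the first term this gives

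$$\sum_j\big[(-a_j-\tfrac1{2N})^+\big]^2\le4c_1^2/N .$$

Hence every $a_j\ge-\delta/10$, and at most $16c_1^2N$ indices have $a_j\le-1/N$. For the second term it gives at most $c_1^2N/\min_{[1,4]}|\rho_2'|^2$ indices with $1/N\le a_j\le4/N$. Call the indices of these two kinds *exceptional*, and choose $c_1$ so that there are at most $N$ of them.

Now $V_i=4+R_i-\varphi(a_i)$ for all $i$. Let $i_0$ be the first idle index. Only exceptional indices contribute to $R_1-R_{i_0}$, so $V\ge V_{i_0}\ge4+R_1-2/N$. Therefore

$$V-V_i\ge\varphi(a_i)+(R_1-R_i)-2/N.\tag{A.4}$$

Let $I=\{i\mid V-V_i\le1/N\}$. By (A.4), each $i\in I$ is exceptional or idle. If it is idle, then $R_1-R_i\le4/N$, so at most $4N$ idle indices precede it. Thus $|I|\le6N$. Take

$$h'=2\gamma\delta^2\sum_{i\in I}u_i,\qquad h_0=-\gamma\delta^2/8,$$

so that $\|h\|^2\le25\gamma^2\delta^2$.

Fix $\bar\omega\in\Omega$. Let $i$ maximize $\langle e_i,\bar\omega''\rangle$, and put

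$$s=\Big(\gamma\delta\big(\delta\textstyle\sum_lv_{il}-\bar\omega'\big),\ 0\Big).$$

Then $s\in\Omega_{\bar\omega}$ and $\|s\|\le2\gamma\delta$. We claim that, for all $(\omega,\tau)\in\Omega\times T$ and with $r=\|\omega-\bar\omega\|$,

$$d+r^2+\langle\nabla_\omega\zeta,s\rangle-\langle\nabla_{x'}\zeta,h'\rangle\ge\gamma\delta^2/4.\tag{A.5}$$

By (A.1), $\langle\nabla_\omega\zeta,s\rangle\ge-2\gamma\delta$ and $-\langle\nabla_{x'}\zeta,h'\rangle\ge0$. This proves (A.5) when $d+r^2\ge\delta/20$. Assume from now on that $d+r^2<\delta/20$.

Since $\psi-\chi\le d<V$, some $\sigma_{i'}$ is positive. Then $\langle e_{i'},\bar\omega''\rangle>3/4-r>1/\sqrt2$, so $i'=i$. Put $P_*=\min_lP_{il}$. We have

$$V-d\le\sigma_iP_*\le P_*\le V_i\le V,$$

and hence $\sigma_i\ge1-d/3$ and $V-V_i\le d$.

Next, $\zeta-\chi\le d$ forces $\sigma_{il}>0$ for some $l$. For this $l$,

$$\zeta-\chi=\sigma_i\big[(P_{il}-P_*)+(1-\sigma_{il})(9-P_{il})\big].$$

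It follows that $|P_{il}-V_i|\le2d$ and that $\pi=\sigma_i\sigma_{il}$ lies in $[0.9,1]$. By (A.4), $\varphi(a_i)\le d+2/N\le\delta/10$, so $|a_i|\le\delta/10$.

Let $v=v_{i,\min\{l,N\}}$ and $b=\langle v,\omega'\rangle$. Since $|P_{il}-V_i|=|b+a_i|$, we get $|b|\le\delta/5$. Consequently

$$|\langle(v,0),s\rangle-\gamma\delta^2|\le\gamma\delta^2/5+\gamma\delta r .$$

Note also that $r^2-\gamma\delta r\ge-\gamma^2\delta^2/4$.

If $l\le N$, then $\nabla_{\omega'}\zeta=\pi v$, and

$$r^2+\langle\nabla_\omega\zeta,s\rangle\ge0.72\gamma\delta^2-\gamma^2\delta^2/4,$$

which gives (A.5).

If $l=N+1$, then $\nabla_{\omega'}\zeta=-\pi v$, and $r^2+\langle\nabla_\omega\zeta,s\rangle\ge-2\gamma\delta^2$. When $i\in I$, the bound $\partial\zeta/\partial a_i\le-2\pi$ and (A.1) give $-\langle\nabla_{x'}\zeta,h'\rangle\ge3.6\gamma\delta^2$. When $i\notin I$, we have $d\ge V-V_i>\delta^2$. In both cases (A.5) holds, and the claim is proved.

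Inequality (A.5) is preserved by the convex combinations which form $A(x,\bar\omega)$. Also $\kappa_\Omega(\bar\omega,k)\ge\langle k,s\rangle-\|s\|^2$. So every generator $(c,g)$ of the form (3.3) satisfies

$$c-\langle g,h\rangle\ge\gamma\delta^2/4-\|s\|^2+h_0\ge(\gamma/8-4\gamma^2)\delta^2 .$$

The generator $(0,\nabla f)$ gives $\gamma\delta^2/8$. By (A.3), $\theta(x)\ge(\gamma/8-29\gamma^2)\delta^2\ge2\gamma^2\delta^2$. ∎

### The routines

Let $\xi=\min\{1/(6B),1/(3N)\}$. Both WORST and TUNE first replace by zero every $a_i$ and $b_{il}$ of absolute value at most $\xi$. This does not change $U$ or the $R_i$. They then act on the rounded values.

- WORST takes the least $i$ maximizing $V_i$. It returns $\omega''=e_i$, with $\omega'$ given by (A.2).
- TUNE returns 0 if all the $\sigma_i$ vanish. If $\sigma_i>0$, it returns $w_{il}$ for the least $l$ minimizing $P_{il}$.

Rounding changes each $V_i$ by at most $\xi$ and each $P_{il}$ by at most $3\xi$. So both routines have error at most $6\xi\le1/B$. EVAL is exact.

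**Lemma A.2.2.** Let $\bar n$ be sufficiently large in terms of $N$ and $B$. For any $B$-bounded algorithm, the following holds with probability at least $9/10$. If it makes fewer than $N^2$ calls to WORST, or fewer than $N^3$ calls to TUNE, then its output has $|a_i|\le\xi$ for some $i$.

*Proof.* We keep a list of *disclosed* vectors, initially empty. When WORST selects $i$, we disclose $e_i$. When TUNE returns $w_{il}$ with $l\le N$, we disclose $w_{il}$ and $v_{il}$. If $l=N$, we also disclose $u_i$ and $w_{i,N+1}$.

Consider an ideal run, in which each call is answered as though all inner products of the query with undisclosed vectors were zero.

Suppose that, for a given $i$, exactly $v_{i1},\dots,v_{ik}$ have been disclosed, with $k<N$. Then all the $P_{il}$ with $l>k$, including $P_{i,N+1}$, are treated as equal to $4+R_i$. So TUNE can select only $l\le k+1$. By induction, disclosing $u_i$ takes at least $N$ calls to TUNE with $\sigma_i>0$. These must follow a call to WORST which disclosed $e_i$. Disclosing all the $u_i$ therefore takes at least $N^2$ calls to WORST and $N^3$ calls to TUNE.

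Every ideal answer depends only on the query and on the vectors disclosed by the end of that call. For TUNE this is clear. For WORST, $\omega'\ne0$ requires $a_i\ne0$, in which case all the $v_{il}$ are disclosed. For EVAL, $U$ and the $R_i$ do not vary with $a_j$ on $|a_j|<1/(2N)$, and $\sigma$ vanishes near zero. Moreover, $P_{il}$ enters only after $w_{il}$ is disclosed, and by then so are the vectors occurring in $P_{il}-R_i$.

The indices disclosed at a call are determined by the query and the previously disclosed vectors. Hence, given the algorithm's random seed and the vectors disclosed so far, each undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $\bar n-2N^3$.

There are at most $5N^3$ vectors, and at most $B+1$ queries if we count the output. By Chebyshev's inequality, the probability that some query has inner product larger than $\xi$ in absolute value with a then undisclosed vector is at most

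$$\frac{5N^3(B+1)B^2}{\xi^2(\bar n-2N^3)} .$$

This is at most $1/10$ for large $\bar n$. Outside this event, the rounding and the flatness just noted make the true answers equal to the ideal ones, call by call. The lemma follows. ∎

*Proof of Theorem 5.1.* Take $N=\lfloor\gamma^2/\varepsilon^2\rfloor$, which is at least $10^4$ for small $c_0$. By Lemma A.2.1, a feasible output with some $|a_i|\le\xi$ has $\theta\ge2\varepsilon^2$. Now apply Lemma A.2.2, with $c_0$ small enough that $N^2\ge c_0\varepsilon^{-4}$ and $N^3\ge c_0\varepsilon^{-6}$. ∎

*Proof of Theorem 5.2.* Take $N>B$ and modify the problem as follows. Keep only $i=1$, delete $U$ and $R_1$, replace each $b_{1l}$ by $\varphi(b_{1l})$, and let $\omega'$ range over the ball of radius $2\sqrt N$. The constants $L,K,\Delta$ remain absolute, and $x_0$ remains feasible. Now

$$\psi=-\alpha+4-\varphi(a_1).$$

The maximum over $\omega'$ is attained when every $b_{1l}$ equals the point of $[-2,2]$ nearest to $-a_1$. Let WORST use this point, in the span of the $v_{1l}$, in place of (A.2).

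The proof of Lemma A.2.2 applies, with query norms bounded by $\max\{B,2\sqrt N\}$. Since there are fewer than $N$ calls, $u_1$ is never disclosed. So the output has $|a_1|\le\xi<1/4$ with probability at least $9/10$.

Within distance $1/4$ of such a point, $\nabla\psi=(-1,-u_1)$ and $\nabla f=(1,0)$. The segment joining these two vectors is at distance $1/\sqrt5>1/4$ from the origin. ∎
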